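\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Weyl}{Weyl}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\epsilon}{\varepsilon}

\title{Greedy Bell sampling:\\ A short proof of agnostic tomography of stabilizer states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit agnostic tomography of stabilizer states: from copies of an $n$-qubit mixed state whose stabilizer fidelity is at least $\tau$, find a stabilizer state whose fidelity is within $\epsilon$ of the best. Chen, Gong, Ye, and Zhang solved this problem in time $\poly(n,1/\epsilon)\cdot(1/\tau)^{O(\log 1/\tau)}$ with a recursive method called stabilizer bootstrapping. We prove their theorem, including its form for approximate local maximizers of fidelity, by adding one rule to Montanaro's algorithm for exact stabilizer states: \emph{discard any sample that anticommutes with a sample already kept}. There is no recursion, post-selection, or estimation of Pauli correlations. The analysis consists of a calculation with a $2\times2$ matrix, the choice of a densest subspace, and a union bound.
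\end{abstract}

\section{Introduction}

Stabilizer states are easy to learn. Montanaro~\cite{Mon17} showed that differences of Bell measurement outcomes are uniformly distributed over the unsigned stabilizer group, so that $O(n)$ of them generate it. If the input only resembles a stabilizer state, however, most samples may fall outside the group, and one such sample ruins the span. The following task asks for a learner that copes with this.

\begin{definition}[Agnostic tomography of stabilizer states~\cite{GIKL24a,GIKL24b,CGYZ}]
Let $\cS$ be the set of $n$-qubit stabilizer states. The \emph{stabilizer fidelity} of a mixed state $\rho$ is $F_\cS(\rho)=\max_{\ket\phi\in\cS}\bra\phi\rho\ket\phi$. The task is to use copies of $\rho$ to find $\ket\phi\in\cS$ with $\bra\phi\rho\ket\phi\ge F_\cS(\rho)-\epsilon$.
\end{definition}

Chen, Gong, Ye, and Zhang~\cite{CGYZ} gave the first algorithm that takes polynomial time for every constant lower bound $\tau$ on $F_\cS(\rho)$. It repeatedly replaces $\rho$ by a post-selected state of higher fidelity, and in each round it searches afresh for Pauli operators of large expectation. To our knowledge, all later proofs follow this plan. This leaves a natural question:
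\begin{center}
\emph{How much must be added to Montanaro's algorithm to make it agnostic?}
\end{center}
We show that a commutation test is enough.

\subsection{Our results}

We give a new proof of the main theorem of~\cite{CGYZ}, which is Theorem~1.2 there.

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:agnostic}]\label{thm:informal}
Let $0<\epsilon\le\tau\le1$. For mixed states $\rho$ with $F_\cS(\rho)\ge\tau$, agnostic tomography of stabilizer states can be solved with probability at least $2/3$ in time $O(n^2(n+1/\epsilon^2))\cdot(1/\tau)^{O(\log1/\tau)}$. It suffices to measure $n(1/\tau)^{O(\log1/\tau)}+O((1+\log^2(1/\tau))/\epsilon^2)$ copies, one or two at a time.
\end{theorem}

We also prove the stronger formal statement~\cite[Theorem~6.1]{CGYZ}: a single run outputs any given $\gamma$-approximate local maximizer of fidelity at least $\tau$ with probability $((\gamma-1/2)\tau)^{O(\log1/\tau)}$. Our run uses $O(n/\tau^4)$ copies, compared with $O(n/((\gamma-1/2)^2\tau^5))$ in~\cite{CGYZ}, and it does not need to know $\gamma$. The bound on the number of local maximizers and the algorithm for estimating stabilizer fidelity follow. We do not treat the results of~\cite{CGYZ} on other classes of states or its lower bounds.

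\subsection{Greedy Bell sampling}

One run has three steps.
\begin{enumerate}
\item \textbf{Sample.} Make Bell measurements on $O(n/\tau^4)$ pairs of copies. Subtract the first outcome from all the others.
\item \textbf{Keep what commutes.} Read the resulting Pauli strings in order. Keep each one that commutes with all those kept so far.
\item \textbf{Measure.} Measure one more copy in the joint eigenbasis of the kept strings.
\end{enumerate}
As in earlier work, one repeats this and selects the best output with classical shadows.

\subsection{Outlook}

\noindent\textbf{Polynomial dependence on $1/\tau$.} The quasipolynomial cost in our proof comes from one event, which concerns only the first $O(\log1/\tau)$ samples. A way to produce such an initial segment with probability $\poly(\tau)$ would give a polynomial-time algorithm.

\medskip\noindent\textbf{Other settings.} It would be interesting to know whether the greedy rule can also replace bootstrapping for states of high stabilizer dimension~\cite{CGYZ}, or in the quadratic Goldreich--Levin algorithm of~\cite{BC}.

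\subsection{Roadmap}

Section~\ref{sec:overview} explains the idea, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. The proof occupies Sections~\ref{sec:bell} and~\ref{sec:main}. Appendix~\ref{app} covers the routine steps of repetition and selection.

\section{Overview of techniques}\label{sec:overview}

Let $L\subseteq\F^{2n}$ be the unsigned stabilizer group of the target state. As long as the greedy rule has kept only elements of $L$, it never discards an element of $L$. So the one danger is an \emph{impostor}: a string outside $L$ that commutes with all the samples from $L$ seen so far. Every new sample from $L$ exposes some impostors, and the danger is greatest at the start.

A fixed impostor is exposed by the next sample with probability $\poly(\tau)$. Using only this fact, we would have to hope that the first $\poly(1/\tau)$ samples all lie in $L$, at an exponential cost. The remedy is to consider a subspace $K\subseteq L$ on which the sampling distribution is densest. It has mass $\poly(\tau)$ and codimension $O(\log1/\tau)$, and none of its hyperplanes carries more than a $1/\sqrt2$ fraction of its mass.

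Suppose that the first $O(\log1/\tau)$ samples span $L$ modulo $K$, and that the next $O(\log1/\tau)$ lie in $K$. Each of the latter exposes a remaining impostor with \emph{constant} probability. After this start the chance of drawing an impostor is tiny. It continues to fall geometrically, so its sum over the whole run is at most $1/4$, whatever the value of $n$. The subspace $K$ appears only in the analysis.

\section{Related works}\label{sec:related}

\noindent\textbf{Stabilizer bootstrapping.} The proof in~\cite{CGYZ} estimates Pauli correlations, uses an uncertainty principle to show that the large ones commute, and proves that a sample spans most of them. It then distinguishes two cases. In one of them it post-selects, checks that fidelity grows and that local maximality is preserved, and recurses. None of these steps occurs here. Bri\"et and Castro-Silva~\cite{BC} (see also~\cite{CBADG}) give a somewhat simplified version for classical query access. It retains the high-correlation set, the uncertainty principle, and the iterated projections. Bootstrapping is extended to qudits in~\cite{QXFL}.

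\medskip\noindent\textbf{Other learners.} Grewal, Iyer, Kretschmer, and Liang~\cite{GIKL24a} handle pure states in polynomial time when $\tau>\cos^2(\pi/8)$. For general $\tau$ they enumerate, in exponential time, the maximal cliques in the commutation graph of Bell difference samples. Our algorithm can be read as constructing just one maximal clique, greedily. Bittel et al.~\cite{BEGMS} give a single-copy learner for $\tau>\sqrt{2/3}$. Arunachalam, Dutt, Grewal, and Gupte~\cite{ADGG} obtain time $\poly(n,1/\epsilon)$ for pure states from an algorithmic polynomial Freiman--Ruzsa theorem, but their agnostic learner need not output a stabilizer state.

\medskip\noindent\textbf{Ideas that we borrow.} Without the commutation test, our algorithm is Montanaro's~\cite{Mon17}. The idea of proving anti-concentration by comparing the target with its nearest neighbors is from~\cite{GIKL24a}. It was extended to mixed states and approximate local maximizers in~\cite[Section~5]{CGYZ}, by a fourth-moment expansion and a constrained optimization with three cases. Lemma~\ref{lem:bell} is a two-copy analogue of the estimates in that section, with a shorter proof. We also take from~\cite{CGYZ} the plan of paying for $O(\log1/\tau)$ lucky samples, and the use of the pointwise bound $2^{-n}$ to control a codimension, which appears in its Section~7. Passing to a densest subspace is the usual density-increment device of additive combinatorics; see, for example, the notion of spreadness in~\cite{KM}. Filtering by logarithmically many correct vertices is familiar from the folklore quasipolynomial algorithm for planted clique. What is new, as far as we know, is that the greedy rule succeeds (Lemma~\ref{lem:greedy}).

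\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$. In exponents, $O(\log1/\tau)$ means $O(1+\log1/\tau)$, and we suppress absolute constant factors in front of such powers. The bounds of~\cite{CGYZ} are read in the same way. For a distribution $D$ and a set $B$, the mass of $B$ is $D(B)$.

\subsection{Pauli operators and stabilizer states}

A \emph{Pauli string} $x=(u,v)\in\F^{2n}$ labels the Hermitian unitary $W_x=\bigotimes_j i^{u_jv_j}X^{u_j}Z^{v_j}$. The product $W_xW_y$ is a scalar multiple of $W_{x+y}$, and $W_xW_y=(-1)^{\langle x,y\rangle}W_yW_x$ for the standard symplectic form $\langle\cdot,\cdot\rangle$. We say that $x$ and $y$ \emph{commute} if $\langle x,y\rangle=0$. Orthogonal complements are taken with respect to this form, and $z^\perp$ means $\{z\}^\perp$. Every subspace $T$ satisfies $\dim T^\perp=2n-\dim T$.

A subspace $L$ is \emph{Lagrangian} if $L^\perp=L$, that is, if it has dimension $n$ and its elements commute. The operators $W_s$ with $s\in L$ then have one-dimensional joint eigenspaces. A unit vector $\ket\phi$ in one of them is a \emph{stabilizer state}, and we write $\Weyl(\ket\phi)=L$.

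\begin{definition}[Approximate local maximizer~\cite{CGYZ}]
A state $\ket\phi\in\cS$ is a \emph{$\gamma$-approximate local maximizer} for $\rho$ if $\bra\phi\rho\ket\phi\ge\gamma\bra\chi\rho\ket\chi$ for all $\ket\chi\in\cS$ with $|\langle\chi|\phi\rangle|=1/\sqrt2$.
\end{definition}

A state attaining $F_\cS(\rho)$ satisfies this with $\gamma=1$.

\subsection{Bell measurement}

Let $\ket\Omega=2^{-n/2}\sum_{u\in\F^n}\ket u\ket u$. The vectors $\ket{\Psi_x}=(W_x\otimes I)\ket\Omega$ form the orthonormal \emph{Bell basis}, in which one can measure with $O(n)$ gates. Measuring $\rho\otimes\rho$ gives the outcome $x$ with probability
\begin{equation}\label{eq:flat}
P(x)=\bra{\Psi_x}\rho\otimes\rho\ket{\Psi_x}=2^{-n}\tr(W_x\rho W_x\,\rho^T)\le2^{-n}.
\end{equation}
The inequality holds because $W_x\rho W_x$ and $\rho^T$ are density matrices. Define the sign $\sigma_z$ by $W_z^T=\sigma_zW_z$. Since $(I\otimes W_z)\ket\Omega=(W_z^T\otimes I)\ket\Omega$, we have
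\begin{equation}\label{eq:eigen}
(W_z\otimes W_z)\ket{\Psi_x}=\sigma_z(-1)^{\langle x,z\rangle}\ket{\Psi_x}.
\end{equation}

\subsection{Subroutines}

We need one subroutine, and only for the final selection among candidates. It plays the same role in~\cite{GIKL24a,CGYZ}.

\begin{lemma}[Classical shadows~\cite{HKP}; see {\cite[Theorem~5.7]{GIKL24a}}]\label{lem:shadows}
Let $0<\epsilon\le1$ and $0<\delta\le1/2$. With probability at least $1-\delta$, the fidelities of $\rho$ with $M$ given stabilizer states can all be estimated to within $\epsilon$, using $O(\epsilon^{-2}\log(M/\delta))$ single-copy measurements and time $O(Mn^2(n+\epsilon^{-2})\log(M/\delta))$.
\end{lemma}

The versions in~\cite{GIKL24a,CGYZ} charge $O(n^2)$ time for an overlap of two stabilizer states, whereas Gaussian elimination takes $O(n^3)$. Appendix~\ref{app:shadows} verifies the stated time without relying on that accounting. A reader who accepts the lemma as those papers do can skip it.

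\section{Properties of Bell sampling}\label{sec:bell}

The analysis uses three properties of the sampling distribution.

\begin{definition}\label{def:spread}
Let $L$ be Lagrangian and $0<\alpha,\eta\le1$. A distribution $D$ on $\F^{2n}$ is \emph{$(\alpha,\eta)$-spread over $L$} if
\begin{enumerate}
\item[(i)] $D(y)\le2^{-n}$ for every $y$;
\item[(ii)] $D(L)\ge\alpha$;
\item[(iii)] $D(L\setminus z^\perp)\ge\eta$ for every $z\notin L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:bell}
Let $\gamma=1/2+\xi$ with $0<\xi\le1/2$. Let $\ket\phi$ be a $\gamma$-approximate local maximizer for $\rho$ with $\bra\phi\rho\ket\phi\ge\tau>0$, and let $L=\Weyl(\ket\phi)$. There is a coset $A$ of $L$ with $P(A)\ge\tau^2$ such that, for each $x_0\in A$, the distribution $D(y)=P(x_0+y)$ is $(\tau^2,\xi^2\tau^2/2)$-spread over $L$.
\end{lemma}

\begin{proof}
Let $H$ be the space of vectors fixed by $W_s\otimes W_s$ for all $s\in L$. By~\eqref{eq:eigen}, it is spanned by the $\ket{\Psi_x}$ with $x$ in
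\[
A=\{x:(-1)^{\langle x,s\rangle}=\sigma_s\text{ for all }s\in L\}.
\]
Since $\ket\phi\ket\phi\in H$, the set $A$ is nonempty, hence a coset of $L^\perp=L$, and $P(A)\ge\bra\phi\rho\ket\phi^2\ge\tau^2$. This gives (ii), and~\eqref{eq:flat} gives (i).

For (iii), fix $z\notin L$ and choose $s_0\in L$ that anticommutes with $z$. The state $\ket\psi=W_z\ket\phi$ is a joint eigenvector of the $W_s$ with $s\in L$. Its eigenvalue for $W_{s_0}$ is opposite to that of $\ket\phi$, so the two states are orthogonal. Put
\[
a=\bra\phi\rho\ket\phi,\quad d=\bra\psi\rho\ket\psi,\quad b=\bra\phi\rho\ket\psi,\quad c=\frac{a+d}2,\quad m=\max(|\re b|,|\im b|).
\]
Positivity of $\rho$ gives $m\le\sqrt{ad}\le c$.

The unit vectors $\ket{v_\pm}=(\ket\phi\ket\phi\pm\ket\psi\ket\psi)/\sqrt2$ lie in $H$ and have eigenvalues $\pm1$ for $W_z\otimes W_z$. By~\eqref{eq:eigen}, the $\ket{\Psi_x}$ with $x\in x_0+(L\setminus z^\perp)$ span one of the two eigenspaces of $W_z\otimes W_z$ in $H$. Therefore
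\begin{equation}\label{eq:half}
D(L\setminus z^\perp)\ge\min_\pm\,\bra{v_\pm}\rho\otimes\rho\ket{v_\pm}=\frac{a^2+d^2}2-|\re(b^2)|\ge\frac{a^2+d^2}2-m^2.
\end{equation}

For $\omega\in\{\pm1,\pm i\}$, the vector $(\ket\phi+\omega\ket\psi)/\sqrt2$ is a stabilizer state. Its Lagrangian is spanned by $L\cap z^\perp$ together with $z$ if $\omega=\pm1$, or with $z+s_0$ if $\omega=\pm i$. It has overlap $1/\sqrt2$ with $\ket\phi$ and fidelity $c+\re(\omega b)$ with $\rho$. Local maximality thus gives $c+m\le a/\gamma$, and so
\[
2(a-c)+(c-m)\ge(2-1/\gamma)\,a\ge2\xi\tau.
\]
By $0\le m\le c$ and the Cauchy--Schwarz inequality, the right side of~\eqref{eq:half} is
\[
(a-c)^2+(c^2-m^2)\ge(a-c)^2+(c-m)^2\ge\frac{(2\xi\tau)^2}5\ge\frac{\xi^2\tau^2}2.\qedhere
\]
\end{proof}

\section{Agnostic tomography of stabilizer states}\label{sec:main}

The following theorem implies~\cite[Theorem~6.1]{CGYZ}.

\begin{theorem}\label{thm:main}
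Let $0<\tau\le1$ and $1/2<\gamma\le1$, and put $\xi=\gamma-1/2$ and $\ell=\log(1/\tau)$. Let $\rho$ be an $n$-qubit mixed state, and let $\ket\phi$ be a $\gamma$-approximate local maximizer for $\rho$ with $\bra\phi\rho\ket\phi\ge\tau$. Then Algorithm~1 outputs $\ket\phi$ with probability at least
\[
p:=\tfrac12\,\xi^{8\ell}\,\tau^{40\ell+43}\ \ge\ \tfrac12(\xi\tau)^{51\ell}.
\]
It makes $O(n/\tau^4)$ Bell measurements and one single-copy measurement, and takes time $O(n^3/\tau^4)$.
\end{theorem}

We record three consequences, which are derived in Appendix~\ref{app:cors}. In all of them $0<\delta\le1/2$, and copies are measured one or two at a time.

\begin{corollary}[List-decoding]\label{cor:list}
At most $1/p$ stabilizer states are $\gamma$-approximate local maximizers for $\rho$ with fidelity at least $\tau$. From $O(p^{-1}\log(1/(p\delta)))$ runs of Algorithm~1 one obtains a list of at most $2/p$ stabilizer states that contains all of them with probability at least $1-\delta$.
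\end{corollary}

\begin{corollary}[Agnostic tomography]\label{cor:agnostic}
Let $0<\epsilon\le\tau\le F_\cS(\rho)$. With probability at least $1-\delta$ one can find $\ket\phi\in\cS$ with $\bra\phi\rho\ket\phi\ge F_\cS(\rho)-\epsilon$, using
\[
n\log(1/\delta)\,(1/\tau)^{O(\log1/\tau)}+O\bigl((\log^2(1/\tau)+\log(1/\delta))/\epsilon^2\bigr)
\]
copies and time $n^2(n+1/\epsilon^2)\log(1/\delta)\,(1/\tau)^{O(\log1/\tau)}$.
\end{corollary}

\begin{corollary}[Estimating stabilizer fidelity]\label{cor:magic}
For any $\rho$ and $0<\epsilon\le1$, one can estimate $F_\cS(\rho)$ to within $\epsilon$ with probability at least $1-\delta$, using $n\log(1/\delta)(1/\epsilon)^{O(\log1/\epsilon)}$ copies and time $n^3\log(1/\delta)(1/\epsilon)^{O(\log1/\epsilon)}$.
\end{corollary}

\subsection{Construction of the algorithm}

The \emph{greedy span} of a sequence $y_1,\dots,y_N\in\F^{2n}$ is the subspace $S_N$ defined by $S_0=\{0\}$ and
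\[
S_t=\begin{cases}S_{t-1}+\spn(y_t)&\text{if }y_t\in S_{t-1}^\perp,\\ S_{t-1}&\text{otherwise.}\end{cases}
\]
Its elements commute with one another.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: Greedy Bell sampling}\\
\textbf{Input:} $\tau$ and copies of an $n$-qubit state $\rho$.
\begin{enumerate}
\item Set $N=\lceil15n/\tau^4\rceil$. Make $N+1$ Bell measurements on fresh pairs of copies, with outcomes $x_0,\dots,x_N$.
\item Compute the greedy span $S$ of $x_1+x_0,\dots,x_N+x_0$.
\item If $\dim S=n$, measure $\rho$ in the joint eigenbasis of $\{W_s:s\in S\}$ and output the observed state. Otherwise report failure.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Analysis of the algorithm}

The next two lemmas are classical. In both, $D$ is $(\alpha,\eta)$-spread over a Lagrangian $L$, and $\lambda=\log(1/\alpha)$.

\begin{lemma}[A densest subspace]\label{lem:dense}
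There is a subspace $K\subseteq L$ of codimension $r\le2\lambda$ in $L$ such that $D(K)\ge\alpha^2$ and
\[
D(K\cap z^\perp)\le D(K)/\sqrt2\qquad\text{for every }z\notin K^\perp.
\]
\end{lemma}

\begin{proof}
Choose a subspace $K\subseteq L$ that maximizes $D(K)^2/|K|$. Comparing it with its hyperplane $K\cap z^\perp$ gives the displayed inequality. Comparing it with $L$ gives $D(K)^2\ge2^{-r}\alpha^2$. Since $D(K)\le2^{-r}$ by (i), it follows that $\alpha^2\le D(K)\le2^{-r}$.
\end{proof}

\begin{lemma}[The greedy span]\label{lem:greedy}
If $N\ge15n/\alpha^2$, the greedy span of independent samples $y_1,\dots,y_N\sim D$ equals $L$ with probability at least $\frac12\,\eta^{2\lambda}\alpha^{8\lambda+18}$.
\end{lemma}

\begin{proof}
Take $K$ and $r$ from Lemma~\ref{lem:dense}, and put $k=\lceil4\lambda+8\rceil$ and $t_0=r+k$. Then $t_0\le6\lambda+9\le9/\alpha^2$, so $N-t_0\ge6n/\alpha^2$.

\medskip\noindent\textbf{Step 1: A lucky start.} Let $G$ be the event that
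\[
K+\spn(y_1,\dots,y_r)=L\qquad\text{and}\qquad y_{r+1},\dots,y_{r+k}\in K.
\]
If $T$ is a proper subspace of $L$, there is some $z\in T^\perp\setminus L$, and (iii) gives $D(L\setminus T)\ge D(L\setminus z^\perp)\ge\eta$. Applying this $r$ times, starting from $T=K$, yields
\[
\Pr[G]\ge\eta^r\,D(K)^k\ge\eta^{2\lambda}\alpha^{8\lambda+18}.
\]
From now on, condition on $G$ and on the values of $y_1,\dots,y_r$. The other samples remain independent. The next $k$ of them have law $D$ conditioned on $K$, and the rest have law $D$. It suffices to show that $S_N=L$ with conditional probability at least $1/2$.

\medskip\noindent\textbf{Step 2: Impostors die out.} Call $z$ an \emph{impostor at time $t$} if $z\notin L$ and $z$ commutes with every element of $\{y_1,\dots,y_t\}\cap L$. We claim that, for each fixed $z$ and $0\le j\le N-t_0$,
\begin{equation}\label{eq:impostor}
\Pr[z\text{ is an impostor at time }t_0+j]\le2^{-k/2}\Bigl(1-\frac{\alpha^2}4\Bigr)^j\le\frac{\alpha^2}{16}\Bigl(1-\frac{\alpha^2}4\Bigr)^j.
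\end{equation}
If $z\in K^\perp$, the probability is zero, because a string that commutes with $K$ and with $y_1,\dots,y_r$ lies in $L^\perp=L$. If $z\notin K^\perp$, apply Lemma~\ref{lem:dense}. Each of $y_{r+1},\dots,y_{r+k}$ commutes with $z$ with probability at most $1/\sqrt2$. Each later sample falls in $K\setminus z^\perp$ with probability at least $(1-1/\sqrt2)D(K)\ge\alpha^2/4$. This proves~\eqref{eq:impostor}.

\medskip\noindent\textbf{Step 3: A union bound.} For $t\ge t_0$, the sample $y_{t+1}$ is independent of the earlier ones, so we may apply~\eqref{eq:impostor} with $z=y_{t+1}$. Hence
\[
\Pr[\text{for some $t$ with }t_0\le t<N,\ y_{t+1}\text{ is an impostor at time }t]\le\frac{\alpha^2}{16}\sum_{j\ge0}\Bigl(1-\frac{\alpha^2}4\Bigr)^j=\frac14.
\]
Summing~\eqref{eq:impostor} over all $z$ instead gives
\[
\Pr[\text{there is an impostor at time }N]\le\frac{4^ne^{-3n/2}}{16}<\frac14.
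\]
Suppose that neither event occurs. We show by induction that $S_t=\spn(\{y_1,\dots,y_t\}\cap L)$. If $y_{t+1}\in L$, it commutes with $S_t\subseteq L$ and is kept. If $y_{t+1}\notin L$, then $t\ge t_0$ and $y_{t+1}$ is not an impostor at time $t$, so it anticommutes with an element of $S_t$ and is discarded. Thus $S_N\subseteq L$. As there is no impostor at time $N$, we also have $S_N^\perp\subseteq L$, and so $S_N=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $\tau^2$, the outcome $x_0$ lies in the coset $A$ of Lemma~\ref{lem:bell}. Given such an $x_0$, Lemma~\ref{lem:greedy} applies to the independent samples $x_t+x_0$, with $L=\Weyl(\ket\phi)$, $\alpha=\tau^2$, $\eta=\xi^2\tau^2/2$, and $\lambda=2\ell$. If $S=L$, the last measurement yields $\ket\phi$ with probability at least $\tau$. The probability of outputting $\ket\phi$ is therefore at least
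\[
\tau^2\cdot\tfrac12\,(\xi^2\tau^2/2)^{4\ell}\,\tau^{32\ell+36}\cdot\tau=\tfrac12\,\xi^{8\ell}\tau^{40\ell+43}=p.
\]
Since $\tau=2^{-\ell}\ge\xi^\ell$, we have $p\ge\frac12(\xi\tau)^{51\ell}$.

For the running time, store a basis of $S_t$ in reduced row echelon form. Testing and inserting a sample takes time $O(n^2)$. The last step measures the $n$ commuting operators of this basis on one copy, with $O(n)$ gates each. The total is $O(Nn^2)=O(n^3/\tau^4)$. The basis and the measured signs form a canonical description of the output.
\end{proof}

\appendix

\section{Deferred proofs}\label{app}

\subsection{Proofs of the corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:list}]
Each state in question is output with probability at least $p$, so there are at most $1/p$ of them. Make $R=\lceil(8/p)\ln(1/(p\delta))\rceil$ runs, and list the states that occur at least $pR/2$ times. The list has at most $2/p$ entries. By the Chernoff bound, each state in question is omitted with probability at most $e^{-pR/8}\le p\delta$. A union bound finishes the proof.
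\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Apply Corollary~\ref{cor:list} with $\gamma=1$ and failure probability $\delta/2$. Here $1/p=2(1/\tau)^{40\ell+51}$. Occurrences can be counted in time $O(n^2)$ per run by storing the canonical descriptions in a trie. Next apply Lemma~\ref{lem:shadows} to the list, with accuracy $\epsilon/2$ and failure probability $\delta/2$, and output the state with the largest estimate. If both steps succeed, the list contains a global maximizer, and the output has fidelity at least $F_\cS(\rho)-\epsilon$. The costs follow from $R=\log(1/\delta)(1/\tau)^{O(\log1/\tau)}$ and $\log M\le\log(2/p)=O(1+\ell^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:magic}]
Run the same procedure with $\tau=\epsilon$, and return the maximum of $0$ and all the estimates. If the estimates are accurate, the result lies in $[0,F_\cS(\rho)+\epsilon/2]$, which suffices when $F_\cS(\rho)<\epsilon$. Otherwise the list contains a global maximizer with probability at least $1-\delta/2$, and then the result is also at least $F_\cS(\rho)-\epsilon/2$.
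\end{proof}

\subsection{The running time in Lemma~\ref{lem:shadows}}\label{app:shadows}

We use the following result of~\cite{HKP}. Let $U$ be a uniformly random Clifford unitary, and let $u$ be the outcome of measuring $U\rho U^\dagger$ in the computational basis. Then, for any pure state $\ket\phi$, the variable $Y=(2^n+1)|\bra uU\ket\phi|^2-1$ has mean $\bra\phi\rho\ket\phi$ and variance at most $3$.

To make the overlaps cheap, we let $U$ follow a transvection walk, as in~\cite{TRC}. Split $T=\lceil36/\epsilon^2\rceil$ copies into $\lceil T/n\rceil$ independent blocks of length at most $n$. Start each block with a uniform Clifford unitary, and continue with
\[
U_{t+1}=\frac{I+iW_h}{\sqrt2}\,U_t
\]
for a fresh uniform $h\in\F^{2n}$. Each $U_t$ is uniform. Fix a stabilizer state $\ket\phi$, and let $Y_t$ be the estimator obtained from $U_t$.

\medskip\noindent\textbf{Variance.} For $s\ne0$, let $g_s(U)$ be the indicator that $UW_sU^\dagger$ is diagonal. Expanding $\ket\phi\bra\phi$ in Pauli operators shows that $f(U)=\E[Y\mid U]$ is a constant plus a linear combination of the $g_s$. A step of the walk sends the string $w$ of $UW_sU^\dagger$ to $w+\langle w,h\rangle h$. A nonzero diagonal string stays diagonal with probability $1/2$, and a non-diagonal string becomes diagonal with probability $2^{-n-1}$. Hence
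\[
\E[g_s(U_{t+1})\mid U_t]=\theta\,g_s(U_t)+2^{-n-1},\qquad\theta=\tfrac12-2^{-n-1}.
\]
Given the unitaries, the measurement outcomes are independent. So, within a block and for $j\ge1$,
\[
\operatorname{Cov}(Y_t,Y_{t+j})=\operatorname{Cov}(f(U_t),f(U_{t+j}))=\theta^j\operatorname{Var}f(U_t)\le3\cdot2^{-j}.
\]
The average of the $Y_t$ thus has variance at most $9/T$, and it is $\epsilon$-accurate with probability at least $3/4$. Taking medians of $O(\log(M/\delta))$ independent averages, with the same measurements for all $M$ states, gives the stated accuracy and number of copies.

\medskip\noindent\textbf{Time.} The first unitary of a block can be sampled and compiled into $O(n^2)$ gates in time $O(n^3)$~\cite{KS,AG}. Each step adds $O(n)$ gates, so every $U_t$ has $O(n^2)$ gates.

For each of the $M$ states, maintain signed stabilizer generators of $U_t\ket\phi$ whose nonzero $X$-parts have distinct leading positions. Setting this up takes time $O(n^3)$ per block. If $q$ generators are non-diagonal, then $|\bra uU_t\ket\phi|^2$ equals $2^{-q}$ when all the diagonal generators fix $\ket u$, and $0$ otherwise. This takes time $O(n^2)$ to evaluate.

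A step of the walk affects only the generators that anticommute with $W_h$. If there are any, choose one, $Q$, with the latest leading position, counting diagonal generators as last. Multiply the other anticommuting generators by $Q$. They now commute with $W_h$ and have the same leading positions as before. Replace $Q$ by $iW_hQ$, and reduce it against the other generators with at most $n$ multiplications. The step takes time $O(n^2)$. Each average therefore costs $O(n^3\lceil T/n\rceil)=O(n^2(n+\epsilon^{-2}))$ per state, as required.

\end{document}
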